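# A SQUARE ROOT LAW FOR A CLASS OF DUAL SPEED RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

### Abstract

We study discounted dual speed restless bandits with one server (which may idle), rewards in $[0,1]$ and passive speeds at most $\varepsilon$. Each project is assumed to terminate or to mix within a fraction $\varepsilon$ of the discounting horizon. When each project has a single passive speed, we construct a policy which loses $O(\sqrt\varepsilon\log(1/\varepsilon))$ per unit of discounted time, whatever the number of projects. The policy is computable in time polynomial in the data and the horizon. For state-dependent speeds, the bound is multiplied by the logarithm of the horizon. Whittle's index policy can lose a fixed amount however small $\varepsilon$ is. It is NP-hard to approximate the optimal reward rate to within a small multiple of $\sqrt\varepsilon$, even when all speeds equal $\varepsilon$.

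*Keywords:* Dual speed bandit; due dates; hardness of approximation; restless bandit; suboptimality bound

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40, 68Q17

### 1. Introduction

Gittins (1979) showed that an index policy allocates one server optimally among any number of projects, provided that unattended projects stand still. Whittle (1988) removed this proviso and proposed an index heuristic for the resulting *restless bandit problem*, which Papadimitriou and Tsitsiklis (1999) later proved to be PSPACE-hard. Glazebrook, Niño-Mora and Ansell (2002) introduced a model which measures the distance between the two settings. In their *dual speed* bandits, a passive project follows its active dynamics at a reduced speed, at most $\varepsilon$. They proved that these bandits are indexable and sought a performance guarantee in terms of the speeds.

For $N$ projects, discount factor $\beta$ and maximal reward 1, the first term of their bound on the loss of the index policy is $2(N-1)\varepsilon\beta/(1-\beta)^2$. This is informative only if $N\varepsilon/(1-\beta)$ is small, so that the whole system is unlikely to make even one passive transition within the horizon. We ask instead how well a slowly restless system can be controlled when there are many projects and passive movement accumulates.

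Much of the later theory, reviewed by Niño-Mora (2023), follows Weber and Weiss (1990) in letting the number of servers grow in proportion to $N$. Brown and Smith (2020), Zhang and Frazier (2022), Ghosh *et al.* (2023) and Hong *et al.* (2023) obtain total losses of order $\sqrt N$ from linear programming relaxations. Such bounds say nothing about a single server. For one server, Guha *et al.* (2010) give constant factor approximations for other classes of restless bandits. Segev (2022) gives a quasi-polynomial approximation scheme for impatient jobs which each need one service.

The present paper shows that the answer is governed by $\sqrt\varepsilon$. We assume that each project terminates or mixes within time $\varepsilon/(1-\beta)$. If each project has one speed, we obtain a policy whose loss is at most $C\sqrt\varepsilon\log(1/\varepsilon)/(1-\beta)$, with $C$ an absolute constant. For state-dependent speeds there is a further factor $\log\{1/(1-\beta)\}$. Unless NP $\subseteq$ BPP, no efficient policy can guarantee a loss below a small multiple of $\sqrt\varepsilon/(1-\beta)$. The exponent $\frac12$ is therefore exact for one-speed projects in this class. The index policy does not attain it.

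Several ingredients have precedents. Following independent virtual copies of the projects is the idea of Hong *et al.* (2023). Our due dates are those of the VirtualClock rule of Zhang (1990), and are analysed by the usual busy interval argument for deadline scheduling. Randomisation was used to cope with unknown job lengths by Kalyanasundaram and Pruhs (2003). A square root also appears in critically loaded queues with slow abandonment (Ward and Glynn (2003)), and our reduction exploits the risk pooling effect of Eppen (1979). The main new device is to give the projects random clock rates. This controls congestion on all time scales at once, with no stationarity assumption.

Section 2 describes the model and gives an example in which the index policy fails. The policy is constructed in Section 3, and the tools for its evaluation are developed in Section 4. The performance guarantee is proved in Section 5 and the lower bound in Section 6.

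### 2. The dual speed restless bandit problem

There are $N$ projects, with given initial states and disjoint finite state spaces whose union is $E$. At each epoch $t=0,1,\dots$ at most one project is served (action 1) and the others are passive (action 0). Service in state $i$ at epoch $t$ earns $\beta^tr_i$, where $r_i\in[0,1]$ and $\beta\in(0,1)$. Given the actions, projects move independently according to matrices $P^1$ and $P^0$, where

$$P^0_{ij}=\varepsilon_iP^1_{ij}+(1-\varepsilon_i)\mathbf 1\{i=j\},\qquad 0\le\varepsilon_i\le\varepsilon. \tag{1}$$

Here $\varepsilon\in(0,\frac12]$ is any upper bound on the speeds. A project has *one speed* if $\varepsilon_i$ is constant on its states. Different projects may have different speeds.

We write $R^u$ for the expected total reward of a policy $u$, and $R^{\rm opt}$ for its maximum. Policies may be randomised and history dependent, which does not alter $R^{\rm opt}$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

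Call a state *dead* if no state with positive reward is accessible from it.

**Assumption 1.** *There is an integer $L\ge1$ with $L(1-\beta)\le\varepsilon$ such that each project has one of the following properties.*

(a) *From every state, the $P^1$-chain reaches a dead state in at most $L$ steps on average.*

(b) *Under every randomised rule which chooses the project's action from its state and the time, the laws of the state $L$ epochs after any two starting states are within $\frac12$ in total variation.*

Property (b) holds for some $L$ if the project is irreducible and aperiodic with positive speeds, because then $P^0$ and $P^1$ both dominate a positive multiple of $P^1$. Hence any collection of such projects and of terminating projects satisfies Assumption 1 once $\beta$ is close enough to 1. No restriction is placed on $N$.

**Example 1.** Let $H$ be a large integer and let $\varepsilon=1-\beta=1/H$. Take $2H$ projects, each of which dies at its first move, so that $L=1$. Half have reward 1 and speed 0. The rest have reward $0.99$ and speed $\varepsilon$. The index of each live state is its reward, as in Example 1 of Glazebrook *et al.* (2002).

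The index policy serves the frozen projects first and earns at most $H\{1-e^{-1}+e^{-2}+o(1)\}<0.77H$. Suppose instead that the restless projects are served first. By the law of large numbers, $(2e^{-s}-1)H+o(H)$ of them remain at epoch $sH$, until $s=\log2$. The reward is then $H\{0.495+\frac12(1-e^{-1})+o(1)\}>0.81H$. So the index policy loses more than $0.04/(1-\beta)$, even as $\varepsilon\to0$.

Our starting point is the standard time-indexed relaxation. Put $T=\lceil(1-\beta)^{-1}\log(1/\varepsilon)\rceil$. Let $R^{\rm LP}$ be the maximum of $\sum_{t<T}\sum_i\beta^tr_ix_i^1(t)$ over $x\ge0$, subject to

$$x_j^0(t+1)+x_j^1(t+1)=\sum_{i,a}x_i^a(t)P_{ij}^a,\qquad \sum_ix_i^1(t)\le1,$$

with $x_i^0(0)+x_i^1(0)$ equal to 1 at initial states and to 0 elsewhere. The state-action probabilities of any policy are feasible, and so

$$R^{\rm opt}\le R^{\rm LP}+\frac{\varepsilon}{1-\beta}. \tag{2}$$

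Fix an optimal solution. The *shadow* of project $n$ is a copy of it which, in state $i$ at epoch $t<T$, is active with probability $x_i^1(t)/\{x_i^0(t)+x_i^1(t)\}$. We make shadows passive in dead states and from epoch $T$ onwards, which costs no reward. Different shadows are independent, and together they earn $R^{\rm LP}$.

Let $\hat a_n(t)$ indicate that shadow $n$ is active at $t$, so that $\sum_n\mathbb E\hat a_n(t)\le1$. We identify epoch $t$ with $[t,t+1)$ and, for a real interval $J$, write $\hat A_n(J)=\int_J\hat a_n$.

**Lemma 1.** *Under Assumption 1, $\operatorname{var}\hat A_n(J)\le5L\,\mathbb E\hat A_n(J)$ for every interval $J$ with integer endpoints.*

*Proof.* In case (a), each active epoch uses up one step of the $P^1$-chain before death. Given $\hat a_n(t)=1$, the expected number of active epochs from $t$ onwards is thus at most $L$. Hence $\mathbb E\hat A_n(J)^2\le2L\,\mathbb E\hat A_n(J)$.

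In case (b), contraction in total variation gives
$$\operatorname{cov}\{\hat a_n(t),\hat a_n(t')\}\le 2^{-\lfloor(t'-t-1)/L\rfloor}\,\mathbb E\hat a_n(t),\qquad t'>t.$$
Summing bounds the variance by $(1+4L)\mathbb E\hat A_n(J)$. ∎

### 3. The catch-up policy

By (1), a project which misses a service visits the same states as before, only later. It can therefore rejoin its shadow if it is given extra service. We first make this precise.

For each $n$, take a $P^1$-chain $Y_n(0),Y_n(1),\dots$ started at the initial state, and uniform variables $U_n(0),U_n(1),\dots$ on $(0,1)$, all independent. Project $n$ is in state $Y_n(p_n(t))$ and its shadow is in state $Y_n(q_n(t))$, where the *positions* $p_n$ and $q_n$ start at 0. Either position increases by 1 under the active action. Under the passive action in state $i$, it increases by 1 if $U_n(t)\le\varepsilon_i$. We call this a *passive move*.

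Let $\Lambda=1$ if every project has one speed, and let $\Lambda=\log\{1/(1-\beta)\}$ otherwise. Set

$$\kappa=\sqrt\varepsilon,\qquad\delta=1000\,\Lambda\sqrt\varepsilon\log(1/\varepsilon). \tag{3}$$

We make no attempt to optimise constants. The guarantee of Section 5 is trivial if $\delta>\frac12$, so we suppose that $\delta\le\frac12$. Then $\varepsilon$ is small, $\Lambda\ge1$ and $1/\varepsilon\le T\le(1-\beta)^{-2}$. The *catch-up policy* $u^*$ is as follows.

**Step 1.** Independently for each $n$, draw a *rate* $\kappa_n$ uniformly from $(0,\kappa)$, and a variable $\theta_n\in\{0,1\}$ with mean $1-\delta$. Project $n$ is *retained* if $\theta_n=1$ and $\kappa_n\ge8\varepsilon$. Set its *due date* $d_n$ to 0.

**Step 2.** A retained project is *waiting* at epoch $t$ if $p_n(t)<q_n(t)+\hat a_n(t)$. A *spell* is a maximal run of epochs at which it is waiting. If a spell begins at $t$, replace $d_n$ by $\max(d_n,t+1/\kappa_n)$.

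**Step 3.** Serve a waiting project $n$ with the smallest due date, and then increase $d_n$ by $1/\kappa_n$. Idle if no project is waiting. Return to Step 2 at the next epoch.

Only waiting projects are served, and a retained project which is not waiting moves with its shadow. Hence the *backlog* $B_n=q_n-p_n$ of a retained project is never negative. At the start of a spell, $B_n=0$ and $\hat a_n=1$.

The policy is nonanticipating. To decide whether $n$ is waiting, we simulate its shadow only until it passes position $p_n(t)$, which uses only states already visited. The controller can generate $U_n(t)$, and with it the indicator of a passive move, from its conditional law given the observed transition.

Write $a_n=\theta_n\hat a_n$ and $A_n(J)=\int_Ja_n$. The processes $a_n$ and the rates $\kappa_n$ are all independent, and

$$\sum_n\mathbb EA_n(J)\le(1-\delta)|J|,\qquad \mathbb E\Big\{\sum_na_n(t)\Big\}^2\le2,\qquad \mathbb E[\kappa_n^{-1};\,\kappa_n\ge8\varepsilon]\le\frac{\log(1/\varepsilon)}{2\kappa}. \tag{4}$$

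A waiting project *slips* if its shadow makes a passive move and it does not. Let $\Gamma(J)$ be the total number of slips during $J$. Over any set of consecutive epochs $J$, a retained project satisfies

$$\text{increase in }B_n\ \le\ A_n(J)+(\text{slips of }n)-(\text{services of }n). \tag{5}$$

**Remark 1.** Glazebrook *et al.* (2002) do not allow idling. Under their convention we may discard the project whose shadow earns least, and serve it in place of idling. This costs at most a further $1/\{N(1-\beta)\}$.

### 4. Policy evaluation

A waiting project is *late* at $t$ if its due date, when the decision at $t$ is taken, is at most $t$. Otherwise it is *punctual*. Define

$$Z(J)=\sum_n\min\{A_n(J),\kappa_n|J|\},$$

and call $J$ *overloaded* if $Z(J)\ge(1-\delta/4)|J|$.

**Lemma 2.** *Suppose that project $n$ is late at $t$. Then there is an interval $J=[s,t)$ with $|J|\ge1/\kappa$ such that the current spell of $n$ began no earlier than $s$, and either $J$ is overloaded or $\Gamma(J)\ge\delta|J|/4$.*

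*Proof.* Let $s$ be the least epoch such that, at each of $s,\dots,t$, some waiting project has due date at most $t$. Due dates never decrease. By minimality of $s$, any project which is waiting at one of these epochs with such a due date began that spell at $s$ or later. This applies to $n$, and gives $t\ge s+1/\kappa$. It also applies to the project served at each epoch of $J$.

Suppose that project $j$ is served $x_j\ge1$ times in $J$. Its due date at the last of these services is at least $s+x_j/\kappa_j$, so $x_j\le\kappa_j|J|$. Its backlog was zero at the start of the spell containing the first of them. By (5), $x_j$ is at most $A_j(J)$ plus its slips in $J$. Summing over $j$ gives $|J|\le Z(J)+\Gamma(J)$. ∎

The next lemma is the reason for choosing the rates at random. With all rates equal to $\kappa$, the fluctuations of $Z(J)/|J|$ could have order $\sqrt\kappa$.

**Lemma 3.** *For every real interval $J$ and every real $y$,*

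$$\mathbb P\{Z(J)\ge(1-\delta+y)|J|\}\le e^{-y/\kappa}.$$

*Proof.* If $V$ is uniform on $(0,1)$, then $\mathbb P(V>x)\le e^{-x}$. Hence, for $a\ge0$,

$$\mathbb Ee^{\min(a,V)}=1+\int_0^ae^x\,\mathbb P(V>x)\,dx\le1+a.$$

Apply this conditionally on $A_n(J)$, with $V=\kappa_n/\kappa$. By independence and (4),

$$\mathbb E\exp\frac{Z(J)}{\kappa|J|}\le\prod_n\Big\{1+\frac{\mathbb EA_n(J)}{\kappa|J|}\Big\}\le e^{(1-\delta)/\kappa}.$$

Markov's inequality completes the proof. ∎

A union bound over the lengths of intervals would introduce the horizon. The following maximal inequality, proved in Appendix A, avoids this.

**Lemma 4.** *Let $\mathcal O_t$ be the union of the overloaded subintervals of $[0,t)$ with integer endpoints. Then $\mathbb E|\mathcal O_t|\le800\,\delta^{-3}e^{-\delta/(4\kappa)}\,t$.*

We now compare rewards. Let $\mathcal D(t)$ be the undiscounted reward of the retained shadows before epoch $t$, less that of $u^*$. Call a position *marked* if the shadow leaves it under the active action. Before epoch $t$, let $M_1(t)$ count the passive moves of punctual projects, and let $M_2(t)$ count the marked positions which late projects leave by a passive move.

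**Lemma 5.** (Policy evaluation.) *For every epoch $t\ge1$,*

$$\mathcal D(t)\le M_1(t)+M_2(t)+\Gamma[0,t)+F(t),$$

*where $F(t)=\max_{0\le s\le t}\{\sum_n\hat A_n[s,t)-(t-s)\}$. Under Assumption 1,*

$$\mathbb EF(t)\le\kappa t+C\log(1/\varepsilon)\sqrt{Lt}. \tag{6}$$

*Proof.* A project collects its shadow's reward at a marked position unless it leaves that position passively or has not yet left it. In the first case it was waiting at the time, so there are at most $M_1+M_2$ such positions. The second case accounts for at most the total backlog at $t$. This backlog is zero after an epoch at which no project is waiting, and at every other epoch some project is served. By (5), it is at most $\Gamma[0,t)+F(t)$.

For (6), let $k=\lceil\log_2(1/\kappa)\rceil$. Cover $[0,t)$ by $2^k$ blocks of length $\lceil\kappa t\rceil$, counted backwards from $t$ and truncated at 0. Rounding $s$ down to a block boundary costs at most $\kappa t$. The resulting interval is a union of dyadic groups of blocks, at most one of each of the $k+1$ sizes. By Lemma 1 and independence, the variances of $\sum_n\hat A_n$ over the groups of one size sum to at most $5Lt$. The largest absolute deviation from the mean among these groups therefore has expectation at most $\sqrt{5Lt}$. Since $\sum_n\mathbb E\hat A_n(J)\le|J|$, summing over sizes gives (6). ∎

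### 5. On the closeness to optimality of the catch-up policy

Two observations will be used for both kinds of project. First, call $s$ a *reset* of project $n$ if Step 2 sets its due date to $s+1/\kappa_n$. Its first spell begins with a reset, and every reset has $a_n(s)=1$ and $B_n(s)=0$. Suppose that $n$ is punctual at $t$, that its last reset was at $s$, and that it was served $x$ times in $[s,t)$. Then

$$\kappa_n(t-s)<1+x. \tag{7}$$

Second, let $\mathcal G_t$ be generated by all the primitive random variables except the $U_n(t')$ with $t'\ge t$. The actions of projects and shadows at $t$ are $\mathcal G_t$-measurable. Suppose that $f(t)$ counts the projects with $U_n(t)\le\varepsilon$ in a $\mathcal G_t$-measurable set of at most $\delta/(16\varepsilon)$ projects. Then $\mathbb E[e^{f(t)}\mid\mathcal G_t]\le e^{\delta/8}$, and so

$$\mathbb P\Big\{\sum_{t\in J}f(t)\ge\frac{\delta|J|}4\Big\}\le e^{-\delta|J|/8}. \tag{8}$$

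**Lemma 6.** *If every project has one speed, then $\mathbb E\mathcal D(t)\le C\delta t+\mathbb EF(t)$.*

*Proof.* When a project and its shadow are both passive, they move together. So only the project being served can slip, and only if its $U_n(t)$ is at most $\varepsilon$. Thus $\mathbb E\Gamma[0,t)\le\varepsilon t$, and the bound (8) holds for $\Gamma(J)$.

Let $X_n$ be the number of services of $n$ before $t$. By (5),
$$\mathbb E[X_n\mid\kappa_n]\le\mathbb EA_n[0,t)+\varepsilon\,\mathbb E[X_n\mid\kappa_n],$$
so $\mathbb E[X_n\mid\kappa_n]\le2\,\mathbb EA_n[0,t)$. There are at most $A_n[0,t)$ resets before $t$. By (7), a retained project is therefore punctual at no more than $2\{A_n[0,t)+X_n\}/\kappa_n$ of these epochs. At each it moves passively with conditional probability at most $\varepsilon$. From (4),

$$\mathbb EM_1(t)\le3\kappa t\log(1/\varepsilon).$$

It remains to bound $M_2$. Let $\mathcal O_t'$ be the union of the integer intervals $J\subseteq[0,t)$ with $|J|\ge1/\kappa$ and $\Gamma(J)\ge\delta|J|/4$. By (8),

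$$\mathbb E|\mathcal O_t'|\le t\sum_{j\ge1/\kappa}je^{-\delta j/8}\le256\,\delta^{-2}e^{-\delta/(16\kappa)}\,t.$$

Let $\mathcal N$ consist of the epochs before $t$ which belong to $\mathcal O_t\cup\mathcal O_t'$ or immediately follow a member of it. Lemma 4 and (3) give $\mathbb E|\mathcal N|\le C\varepsilon t$.

Suppose that a late project leaves a marked position at epoch $t'<t$. Its shadow left that position at some epoch $t''\le t'$, and the project was waiting throughout $t'',\dots,t'$. By Lemma 2, $t''\in\mathcal N$. Hence, by the Cauchy–Schwarz inequality and (4),

$$\mathbb EM_2(t)\le\mathbb E\sum_{t''\in\mathcal N}\sum_na_n(t'')\le(2t\,\mathbb E|\mathcal N|)^{1/2}\le C\kappa t.$$

Now apply Lemma 5. ∎

With state-dependent speeds, every waiting project may slip, so congestion creates further work. We show that, with high probability, no project is ever late.

**Lemma 7.** *For arbitrary speeds, with $\Lambda=\log\{1/(1-\beta)\}$, we have $\mathbb E\mathcal D(t)\le C\delta t+\mathbb EF(t)$ for all $t\le T$.*

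*Proof.* Let $\Xi_n[s,t)$ count the epochs in $[s,t)$ at which $U_n\le\varepsilon$. Let $b_n(t)$ indicate that $\kappa_n\ge8\varepsilon$ and that some $s\le t$ satisfies

$$a_n(s)=1,\qquad A_n[s,t+1)+\Xi_n[s,t)>\kappa_n(t-s). \tag{9}$$

In (7) we have $1+x\le q_n(t)+a_n(t)-q_n(s)$, because the project is waiting at $t$. So every punctual project has $b_n(t)=1$. The $b_n(t)$ are $\mathcal G_t$-measurable and independent over $n$.

We bound the sum over $n$ of the probability of (9) given $\kappa_n=k$, where $8\varepsilon\le k\le\kappa$ and $t<T$. One of the two terms in (9) must exceed $k(t-s)/2$.

- Suppose that the first does, and that $2^j\le t-s+1<2^{j+1}$. As this term is also at least 1, we have $A_n[t+1-2^{j+1},t+1)\ge k2^j/4$. By Markov's inequality and (4), these probabilities sum over $n$ to at most $8/k$ for each $j$.
- The second term is binomial and independent of $a_n(s)$. Summing over $n$ and $s$, Chernoff's bound gives a total of at most $\sum_{j\ge0}e^{(e-1)\varepsilon j-kj/2}\le\sum_{j\ge0}e^{-kj/4}\le5/k$.

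Integrating over $k$, and using $\log T\le2\Lambda$, we find that

$$\sum_n\mathbb Eb_n(t)\le(8\log_2T+13)\frac{\log(1/\varepsilon)}{2\kappa}\le K:=\frac{20\Lambda\log(1/\varepsilon)}\kappa.$$

Hence $\mathbb P\{\sum_nb_n(t)>3K\}\le e^{-K}\le T^{-2}$.

Let $f(t)$ count the projects with $b_n(t)=1$ and $U_n(t)\le\varepsilon$ if $\sum_nb_n(t)\le3K$, and let $f(t)=0$ otherwise. Since $3K\varepsilon\le\delta/16$, (8) applies. Let $\Omega$ be the event that

- $\sum_nb_n(t)\le3K$ for all $t<T$; and
- no integer interval $J\subseteq[0,T)$ with $|J|\ge1/\kappa$ is overloaded or has $\sum_Jf\ge\delta|J|/4$.

By Lemma 3 and (8), each of the last two possibilities has probability at most $e^{-\delta/(8\kappa)}\le T^{-3}$ for a given $J$. Thus $\mathbb P(\Omega^c)\le3/T\le3\varepsilon$.

On $\Omega$, the number of slips at each epoch is at most $f$ until some project is first late. Lemma 2 then shows that no project is late before $T$. So on $\Omega$ we have $M_2(t)=0$, while $M_1(t)$ and $\Gamma[0,t)$ are each at most $\sum_{s<t}f(s)$, whose mean is at most $\delta t/16$.

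On $\Omega^c$ we use $\mathcal D(t)\le\sum_nA_n[0,t)$. By (4) and the Cauchy–Schwarz inequality, this contributes at most $t\sqrt{6\varepsilon}$. Lemma 5 completes the proof. ∎

**Theorem 1.** (Evaluation of the catch-up policy.) *For every dual speed restless bandit of Section 2 which satisfies Assumption 1,*

$$R^{\rm opt}-R^{u^*}\le\frac{C\Lambda\sqrt\varepsilon\,\log(1/\varepsilon)}{1-\beta},$$

*where $C$ is an absolute constant, $\Lambda=1$ if each project has one speed, and $\Lambda=\log\{1/(1-\beta)\}$ otherwise. The policy can be computed, and each decision taken, in time polynomial in the size of the data and $(1-\beta)^{-1}$.*

*Proof.* Retention is independent of the shadows, so the retained shadows earn at least $(1-\delta-8\kappa)R^{\rm LP}$. Let $\tau$ be an independent random variable with $\mathbb P(\tau>t)=\beta^t$. The expected discounted reward before $T$ equals the expected undiscounted reward before $\min(\tau,T)$. Lemmas 6 and 7, (6) and Jensen's inequality now give

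$$(1-\delta-8\kappa)R^{\rm LP}-R^{u^*}\le\mathbb E\mathcal D(\min(\tau,T))\le\frac{C\delta}{1-\beta}+C\log(1/\varepsilon)\sqrt{\frac L{1-\beta}}.$$

The bound follows from (2), since $L\le\varepsilon/(1-\beta)$ and $R^{\rm LP}\le1/(1-\beta)$. The policy needs one linear program with $O(|E|T)$ variables, followed by the simulation of $N$ shadows. It may idle from epoch $T$ onwards. ∎

**Remark 2.** Some hypothesis like Assumption 1 is needed for a comparison with $R^{\rm LP}$, even when all speeds are zero. Let each project, after one service, yield reward 1 for ever with probability $1/N$ and die otherwise. As $\beta\to1$ and then $N\to\infty$, the ratio $R^{\rm opt}/R^{\rm LP}$ tends to $1-e^{-1}$. Whether a different policy attains the bound of Theorem 1 without Assumption 1 is not settled here. Nor do we know whether the factor $\Lambda$ is needed.

### 6. A lower bound for all efficient policies

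We use the following consequence of Berman and Karpinski (1999). There is an $\eta>0$ such that it is NP-hard to estimate the size $\mathrm{cut}$ of a maximum cut, in a cubic graph with $v$ vertices, to within $\eta v$.

In our reduction, random demand wastes capacity in proportion to the square root of its variance. It is therefore best to make random demands coincide, and doing so will amount to finding a large cut.

#### 6.1. The construction

Let $\varepsilon=1/m$ with $m\ge2$ an integer, and put $c=m-1$. Let $G$ be a large multiple of 4, to be fixed in terms of $\eta$ alone, and put $h=G^4m$. Constants in $O(\cdot)$ do not depend on $G$. By taking disjoint copies of the graph we may suppose that $v\ge G^2h$. For a multiple $w$ of $mc$, set

$$D=30Gvh^2w,\qquad T_0=\frac{31vhD}{c},\qquad T_1=T_0+(G+2)D,\qquad T_2=T_1+3vGD.$$

Let $\beta=1-1/(GT_2)$ and $\Delta=mT_2^{2/3}$. Since $T_2$ is proportional to $w$, we can choose $w$, polynomial in $v$ and $m$, so that $\Delta\le w/v$. Write

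$$\omega=\frac D{\sqrt{32\pi h}},\qquad\Phi=6v-(2-\sqrt2)\,\mathrm{cut}.$$

A quantity is *negligible* if it is $O(\omega v/G)$. This is true of $GD$, $\sqrt vD$ and $vGD/h$.

Divide the *main phase* $[T_1,T_2)$ into *slots* of length $D$, and each slot into *cells* of length $w$. The cells of a slot are allotted cyclically to *lanes* $1,\dots,2h$. Each of the $3v$ ordered pairs $(x,y)$ of adjacent vertices has a *section* of $G$ consecutive slots. Three consecutive slots in the middle of each section are *special*, and are numbered 0, 1 and 2.

A project is specified by a set $S_n$ of cells. Its $P^1$-chain follows a path which has, in time order, a state of reward 1 for each epoch of $S_n$ and a *blank* state of reward 0 for each $m$ epochs of $[0,T_2)\setminus S_n$. The path ends in an absorbing blank state. The *nominal time* of a state is the first epoch which it represents. All speeds equal $\varepsilon$. The projects are as follows.

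(i) Each vertex $x$ has a *bundle* of $h$ projects. The $i$th holds lane $i$ of slot 1 in each section $(x,\cdot)$, and lane $h+i$ of slot 2 in each section $(\cdot,x)$. On leaving the state with nominal time $T_0+GD$ it tosses a fair coin, and either continues along its path (*survives*) or is absorbed.

(ii) Each lane of each nonspecial slot is held by one project, called a *filler*. Each section also has $5h$ *spare* fillers, all holding lane $2h$ of its slot 2. Fillers always survive.

(iii) One further project has a single blank state, so that it is immaterial whether idling is allowed.

The expected number of reward states in surviving projects is exactly $T_2-T_1$. Each project has at most $3D/h$ reward states, and its path has length at most $2T_2/m$. So Assumption 1 holds, with every project of type (a).

For each project, $m$ times the number of passive moves, less the number of passive epochs, is a martingale. By Azuma's inequality, under any policy all these martingales stay within $\pm\Delta$ until epoch $2T_2$, except with probability $1/T_2$. The exceptional event contributes $O(1)$ to the expectations below, and we disregard it.

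Suppose that at epoch $t$ a project is in a state with nominal time $\nu$. Suppose also that it has been served in $b$ blank states and has left $\mu$ reward states passively. Counting moves gives

$$|t-\nu-c(\mu-b)|\le\Delta. \tag{10}$$

Thus each service in a blank state *advances* the project by $c$ epochs.

#### 6.2. The value of the instance

Let $I$ be the number of epochs in the main phase at which no reward is earned. We shall use the standard estimate

$$\mathbb E\big|\mathrm{Bin}(k,\tfrac12)-\tfrac k2\big|=\sqrt{k/(2\pi)}+O(1). \tag{11}$$

**Lemma 8.** *Some policy has $\mathbb EI\le\omega\{\Phi+O(v/G)\}$.*

*Proof.* Take a maximum cut. Before $T_0$, advance by $D$ every project in the bundles on one side of it. The two bundles in section $(x,y)$ then share a slot exactly when $y$ is advanced and $x$ is not. This happens in $\mathrm{cut}$ sections.

Advance the spare fillers by $0$, $D$ or $2D$, so that a special slot containing $j$ bundles receives $2h-jh/2$ of them. These two operations need at most $(vh+30vh)D/c=T_0$ services.

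All the coins have been seen by epoch $T_1-D$. Move as many spare fillers as possible to distinct vacant lanes of their slots. Each needs an advance of less than $2hw$, so this is finished by $T_1$. In the main phase, serve the holder of each lane throughout its cells. Its position differs by at most $\Delta/m$ from the intended one, so only $O(\Delta)$ epochs in each occupied cell go unrewarded. Their total is negligible.

A special slot with $j$ bundles has $\{jh/2-\mathrm{Bin}(jh,\frac12)\}^+$ empty lanes, each of $D/(2h)$ epochs. By (11) and symmetry, its expected contribution to $I$ is $\omega\sqrt j+O(D/h)$. Summing over slots proves the result. ∎

**Lemma 9.** *Every policy has $\mathbb EI\ge\omega\{\Phi-O(v/G)\}$.*

*Proof.* Let $z_nD$ be the advance given to project $n$ before $T_0$, so that $\sum_nz_n\le31vh$. Let $\rho$ be the sum, over surviving projects, of the indicator functions of the translated sets $S_n-z_nD$. Let $\chi$ be the indicator of the main phase, and let $\phi$ be the uniform density on $[-D/G,D/G]$. We bound

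$$Q=\|\phi*(\chi-\rho)\|_1$$

from above and from below.

*Upper bound.* We have $Q=\int\psi(\chi-\rho)$, where $\psi=\phi*\operatorname{sign}\{\phi*(\chi-\rho)\}$. This function satisfies $|\psi|\le1$ and has Lipschitz constant at most $G/D$. Let $g$ be the indicator of the rewarded epochs of the main phase. Then $\int\psi(\chi-g)\le I$.

For a surviving project, let $\mu_n$ count its reward states which are not served in the main phase, and let $b_n$ count its blank services in $[T_0,T_2)$. By (10), each of its other reward states is served within $c(\mu_n+b_n)+\Delta$ of its translated nominal time. Also $(G/D)(3D/h)c\le3G^{-3}$, and there are $O(vGD)$ reward states in all. It follows that

$$\int\psi(g-\rho)\le\sum_n\mu_n+3G^{-3}\sum_n(\mu_n+b_n)+O(D).$$

Now $\sum_nb_n\le I+(G+2)D$. Moreover $\sum_n\mu_n=\int\rho-(T_2-T_1)+I$, which has mean $\mathbb EI$. Hence

$$\mathbb EQ\le2(1+3G^{-3})\,\mathbb EI+O(D). \tag{12}$$

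*Lower bound.* Call a bundle project *modest* if $z_n\le G/4$. All but $124vh/G$ of them are modest. By (10), a modest project has not tossed its coin by $T_0$. Its translated slots stay within their own sections. Condition on the history up to $T_0$ and on the coins of the projects which are not modest.

Let $k(t)$ count the modest projects which have a translated slot containing $[t-D/G,t+D/G]$. As $D/G$ is a multiple of $2hw$, each of these adds exactly $1/(2h)$ to $(\phi*\rho)(t)$ if it survives. Their coins are independent and fair. Condition further on all other coins, and recall that mean absolute deviation is least about the median. By (11),

$$\mathbb E|\phi*(\chi-\rho)(t)|\ge\frac1{2h}\Big\{\sqrt{k(t)/(2\pi)}-O(1)\Big\}. \tag{13}$$

Choose one project uniformly and independently from each bundle, and write $z_x$ for the value of $z_n$ chosen at vertex $x$. Let $k'(t)$ count the chosen projects which contribute to $k(t)$. Since $k(t)$ is $h$ times the mean of $k'(t)$, Jensen's inequality shows that $\sqrt{k(t)}$ is at least $\sqrt h$ times the mean of $\sqrt{k'(t)}$.

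Consider a section $(x,y)$ in which both chosen projects are modest. On average, all but $O(v/G)$ sections are of this kind. Within it, $k'$ is the sum of the indicators of two intervals of length $D(1-2/G)$, whose centres are $|z_y-z_x-1|D$ apart. The integral of $\sqrt{k'}$ over the section is therefore at least

$$D\big\{2-4/G-(2-\sqrt2)(1-|z_y-z_x-1|)^+\big\}.$$

If $V$ is uniform on $(0,1)$, then

$$(1-|z_y-z_x-1|)^+=\mathbb P\{\lfloor z_y+V\rfloor-\lfloor z_x+V\rfloor=1\}.$$

The parity of $\lfloor z_x+V\rfloor$ defines a cut, and the event on the right holds for at most one orientation of each edge. So these quantities sum over sections to at most $\mathrm{cut}$. We conclude that $\int\sqrt k\ge\sqrt h\,D\{\Phi-O(v/G)\}$.

Integrating (13) over the main phase gives $\mathbb EQ\ge2\omega\{\Phi-O(v/G)\}$. Together with (12), this proves the lemma. ∎

**Theorem 2.** (Hardness at the square root scale.) *There is an absolute constant $c_0>0$ with the following property. For each integer $m\ge2$ and $\varepsilon=1/m$, it is NP-hard to approximate $R^{\rm opt}$ to within $c_0\sqrt\varepsilon/(1-\beta)$. This holds for instances which satisfy Assumption 1, in which every speed equals $\varepsilon$, every reward is 0 or 1, and $(1-\beta)^{-1}$ is given in unary.*

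*Proof.* We first check that the reward earned outside the main phase is negligible. By (10), projects advanced by at most $\sqrt vD$ before $T_1$ can by then have reached only those reward states with nominal time at most $T_1+(\sqrt v+1)D$. There are $O(\sqrt vD)$ of these. The other projects number at most $cT_1/(\sqrt vD)=O(\sqrt vh)$, and so hold $O(\sqrt vD)$ reward states. Again by (10), no reward is earned after $T_2+D$.

In the main phase, $1-1/G\le\beta^t\le1$. Lemmas 8 and 9 therefore give

$$R^{\rm opt}=\sum_{t=T_1}^{T_2-1}\beta^t-\omega\big\{6v-(2-\sqrt2)\,\mathrm{cut}+O(v/G)\big\}.$$

Fix $G$ so that the term $O(v/G)$ is at most $\eta v/4$ in modulus. An estimate of $R^{\rm opt}$ to within $\eta\omega v/4$ then determines $\mathrm{cut}$ to within $\eta v$.

Finally, $T_2=O(G^4vD)$ and $h=G^4m$. Hence $(1-\beta)\omega v=\omega v/(GT_2)$ is at least $m^{-1/2}$ times a positive constant which depends only on $G$. The instance has size polynomial in $v$ and $m$. ∎

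Call a family of policies *efficient* if one algorithm, possibly randomised, takes each decision in time polynomial in the size of the data, the epoch and $(1-\beta)^{-1}$.

**Corollary 1.** (The square root law.) *For $0<\varepsilon\le\frac12$, consider the instances with one speed per project, all speeds at most $\varepsilon$, which satisfy Assumption 1. Let $\ell(\varepsilon)$ be the infimum, over efficient families $u$, of the worst-case value of $(1-\beta)(R^{\rm opt}-R^u)$. Unless* NP $\subseteq$ BPP,

$$C^{-1}\sqrt\varepsilon\le\ell(\varepsilon)\le C\sqrt\varepsilon\log(1/\varepsilon).$$

*Proof.* The upper bound is Theorem 1, and needs no complexity assumption. For the lower bound, take $m=\lceil1/\varepsilon\rceil$. The reward of an efficient policy can be estimated to within $c_0/\{2\sqrt m(1-\beta)\}$, with high probability, by polynomially many truncated simulations. If its loss never exceeded the same amount, we would have a randomised polynomial-time algorithm for the problem of Theorem 2. ∎

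### Appendix A. Proof of Lemma 4

Set each $a_n$ to zero outside $[0,t)$. This leaves $\mathcal O_t$ unchanged and preserves Lemma 3. A *grid* is obtained by partitioning the line into equal intervals and halving these a fixed number of times. All the intervals so formed are its members.

Fix a grid, and let $\mathcal O^*$ be the union of its members $J$ with $Z(J)\ge(1-\delta/2)|J|$. Write $Z_n(J)=\min\{A_n(J),\kappa_n|J|\}$. If $J$ has halves $J_1$ and $J_2$ in the grid, define the *mass* of $n$ at $J$ by

$$m_n(J)=Z_n(J)-Z_n(J_1)-Z_n(J_2)\ge0.$$

For a smallest member, let $m_n(J)=Z_n(J)$. The total mass at members contained in $J$ is then $Z(J)$. The total mass of project $n$ is at most $A_n[0,t)$.

Call $J$ *hot* if $Z(J)>(1-3\delta/4)|J|$. If $J$ is hot, then $Z(J)-Z_n(J)>(1-3\delta/4-\kappa)|J|$. This last event is independent of $m_n(J)$, and by Lemma 3 it has probability at most $e^{1-\delta/(4\kappa)}$. The expected total mass at hot members is therefore at most $e^{1-\delta/(4\kappa)}t$.

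Within any member $J$, the maximal members which are not hot are disjoint. Hence the members of $J$ which are not hot carry total mass at most $(1-3\delta/4)|J|$. If $Z(J)\ge(1-\delta/2)|J|$, the hot members within $J$ must carry mass at least $\delta|J|/4$. Summing over the maximal such $J$ gives

$$\mathbb E|\mathcal O^*|\le4\delta^{-1}e^{1-\delta/(4\kappa)}\,t. \tag{14}$$

Now choose the grid at random, independently of everything else. Take $k$ with $2^k\ge t$ and $V$ uniform on $(0,1)$. Use the lengths $2^{j+V}$, $0\le j\le k$, and a uniform offset.

Let $J\subseteq[0,t)$ be an overloaded integer interval. The probability that some grid length lies between $(1+\delta/8)|J|$ and $(1+\delta/4)|J|$ is

$$\log_2\frac{1+\delta/4}{1+\delta/8}\ge\frac\delta8.$$

Given this, $J$ lies in a single member $J'$ of that length with probability at least $\delta/9$. In that case
$$Z(J')\ge Z(J)\ge(1-\delta/4)|J|\ge(1-\delta/2)|J'|.$$
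So each point of $\mathcal O_t$ belongs to $\mathcal O^*$ with probability at least $\delta^2/72$ over the choice of grid. The lemma follows from (14), since $288e<800$. ∎
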